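# Low-Rank Generalized Linear Bandits Below the Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank linear bandit, the arms are $d_1\times d_2$ matrices, and an arm's mean reward is its inner product with an unknown rank-$r$ matrix $\Theta^*$. Let $d=d_1+d_2$. Lu, Meisami and Tewari (2021) proved regret $\widetilde O(d^{3/2}\sqrt{rT})$. Under an exploration assumption, they also gave an efficient algorithm with regret $\widetilde O(d^{3/2}\sqrt{rT}/\omega_r)$, where $\omega_r$ is a lower bound on the $r$-th singular value of $\Theta^*$. They argued that the exponent $3/2$ cannot be lowered. We lower it on every arm set that satisfies their exploration assumption, obtaining regret
$$\widetilde O\big(d^{23/16}\sqrt{rT/\omega_r}+d^{11/8}r\sqrt T+rd^4/\omega_r^2\big).$$
The result covers square matrices and arms of any rank, and it extends to generalized linear rewards. The gain comes from estimating the second-order term that subspace methods discard.

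## 1 Introduction

Low-rank bandits model sequential decisions whose features form a matrix, such as bundles of two kinds of products. In each of $T$ rounds, a learner pulls an arm $X_t$ from a fixed set $\mathcal X\subset\mathbb R^{d_1\times d_2}$ and sees a noisy reward with mean $\mu(\langle X_t,\Theta^*\rangle)$. The matrix $\Theta^*$ has rank $r$, and the link $\mu$ is the identity in the linear case.

Ignoring the rank gives regret $\widetilde O(d_1d_2\sqrt T)$ (Abbasi-Yadkori et al., 2011). The main theorem of Lu et al. (2021) reduces this to $\widetilde O(d^{3/2}\sqrt{rT})$ with an algorithm called LowLOC. Their second algorithm, LowESTR, reaches the same exponent by a different method when the arm set is well conditioned. Following Jun et al. (2019), they conjectured that this exponent is optimal. This leads to the question:

*Can the exponent $3/2$ be lowered without assuming a particular shape for the arm set?*

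Our contributions are as follows.

1. We propose Low-rank Elimination with Second-order Correction (LowESC). Under the exploration assumption of Lu et al., its regret has exponent $23/16$ in $d$ (Theorem 1). Once $T\ge rd^{41/8}/\omega_r^2$, and up to logarithms, our bound
   - improves on that of LowLOC whenever $\omega_r\gg d^{-1/8}$, and
   - improves on that of LowESTR by a factor of at least $d^{1/16}$, for every $r$ and $\omega_r$.

2. We prove the estimation result behind this bound (Proposition 3). From a constant number of noisy copies of a point in $\mathbb R^p$, together with noisy function evaluations, any normalized family of quadratics can be estimated at that point with uniform error $\widetilde O(p^{7/8})$. Dropping the quadratic term can leave an error of order $p$.

3. We extend the regret bound to generalized linear rewards (Theorem 7).

Like LowLOC, our algorithm is not computationally efficient. We do not lower the exponent for arbitrarily ill-conditioned problems, where the conjecture remains open.

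## 2 Related Work

The closest work is Lu et al. (2021), which builds on the Explore-Subspace-Then-Refine method of Jun et al. (2019). That method estimates the singular subspaces of $\Theta^*$ and treats the block orthogonal to both as a bias. We use the same block decomposition, but we estimate this block.

To our knowledge, no later published $\sqrt T$ bound has an exponent below $3/2$ for our class of arm sets when $d_1\asymp d_2$. Jang et al. (2021) obtain $\widetilde O(d^{3/2}\sqrt T)$ for bilinear arms. Kang et al. (2022) obtain $\widetilde O(\sqrt{dMrT}/\omega_r)$, where $M$ bounds the second moments of a score function. For arms in the Frobenius unit ball, the Cramér–Rao inequality gives $M\ge d_1d_2$. The bound of Jang et al. (2024) contains the square root of a design constant that is already of order $d^3$ for the whole Frobenius ball.

Better rates are known for special arm sets. Lattimore and Hao (2021) and Huang et al. (2021) treat Euclidean balls. They exploit the fact that a direction weakly correlated with the truth gives more informative arms, and this idea also underlies our method. Jedra et al. (2024) treat one-hot arms, and Liu et al. (2026) treat random menus drawn from a known density.

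We use several established tools: phased elimination (Lattimore and Szepesvári, 2020), volumetric spanners (Hazan and Karnin, 2016), Bayes–minimax duality (as in Bubeck et al., 2015), covariance decay under Gaussian observations (Eldan, 2020; El Alaoui and Montanari, 2022), and Pisier's $K$-convexity theorem. Our simulation of Gaussian noise is a variant of the rejection kernels of Brennan et al. (2018).

## 3 Preliminaries

### 3.1 Low-rank Linear Bandit

The arm set $\mathcal X$ is compact and known. Pulling $X_t$ returns
$$y_t=\langle X_t,\Theta^*\rangle+\eta_t,$$
where $\eta_t$ is conditionally mean-zero and $1$-sub-Gaussian. As in Lu et al., all arms and $\Theta^*$ have Frobenius norm at most one. The matrix $\Theta^*$ has rank $r$, and its $r$-th singular value is at least $\omega_r$. Both $r$ and $\omega_r$ are known, and necessarily $\omega_r\le r^{-1/2}$. We take $\max(d_1,d_2)\ge2$. The regret is
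$$R_T=\sum_{t=1}^T\Big(\max_{X\in\mathcal X}\langle X,\Theta^*\rangle-\langle X_t,\Theta^*\rangle\Big).$$

**Assumption 1.** For some $\lambda>0$, a distribution on $\mathcal X$ satisfies $\mathbb E[\operatorname{vec}(X)\operatorname{vec}(X)^\top]\succeq\lambda I$.

Assumption 2 of Lu et al. implies this with $\lambda\asymp1/(d_1d_2)$. It also requires the distribution to be sub-Gaussian, which we do not need.

### 3.2 Generalized Low-rank Linear Bandit

Here $y_t=\mu(\langle X_t,\Theta^*\rangle)+\eta_t$, where $\mu$ is known and the noise is conditionally mean-zero and $R$-sub-Gaussian. Regret is measured in mean rewards.

**Assumption 2.** On $[-1,1]$, the link is twice continuously differentiable, with $0<\kappa_\mu\le\mu'\le L_\mu$ and $|\mu''|\le M_\mu$.

**Other notations.** The symbol $\widetilde O$ hides powers of logarithms of $T$, $1/\delta$ and the problem parameters. The letter $C$ denotes an absolute constant that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, and $g,g',\ldots$ for independent standard Gaussian vectors. All projections are orthogonal.

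## 4 Low-rank Linear Bandit with Second-order Correction

LowESC calls two estimators, Coarse and Fine, whose guarantees appear in Lemma 2. For sufficiently large absolute constants $C_0,C_1,C$, set
$$\sigma_0=\frac{\omega_r}{C_0d\sqrt r},\qquad u_0=\frac{2\sigma_0^2}{\omega_r},\qquad \epsilon(u)=C_1rd^{7/8}u\log d,$$
$$\mathcal C=\frac{rd^{7/8}}{\lambda\omega_r}+r^2d^{11/4},\qquad L=\Big\lceil C\log\frac{dT}{\lambda\omega_r\delta}\Big\rceil.$$

> **Algorithm 1: LowESC**
>
> A *phase of accuracy $\epsilon$* runs an estimator $L$ times on the active set $\mathcal A$ and takes the median estimate for each arm. It keeps the arms whose median is within $2\epsilon$ of the largest. The algorithm stops after $T$ pulls.
>
> 1. Let $\mathcal A\subseteq\mathcal X$ be a finite $1/T$-net.
> 2. For $\epsilon=1,\frac12,\frac14,\ldots$, while $\epsilon\ge C_1\sqrt r\,du_0$, run a phase of accuracy $\epsilon$ with Coarse$(\epsilon)$.
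> 3. For $u=u_0,u_0/2,\ldots$, run a phase of accuracy $\epsilon(u)$ with Fine$(u)$. Leave this loop after the first phase with $\epsilon(u)\le\sqrt{\mathcal C/T}$.
> 4. Pull any active arm in the remaining rounds.

**Theorem 1 (Regret of LowESC).** *Under Assumption 1, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T=\widetilde O\Big(\sqrt{\mathcal CT}+\frac{rd^2(\lambda^{-1}+d^2)}{\omega_r^2}\Big).$$
*In particular, if $\lambda\asymp1/(d_1d_2)$, then*
$$R_T=\widetilde O\big(d^{23/16}\sqrt{rT/\omega_r}+d^{11/8}r\sqrt T+rd^4/\omega_r^2\big).$$

For $T\ge rd^{41/8}/\omega_r^2$, the second bound is $\widetilde O(d^{23/16}\sqrt{rT}/\omega_r)$. All the parameters are known in advance, so the learner can run LowLOC whenever its bound is smaller and thus attain the minimum of the two.

### 4.1 Elimination and Reduction to Quadratic Rewards

An *exploration pull* may use any arm. An *active pull* uses an arm of $\mathcal A$, so it becomes cheaper as elimination proceeds.

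**Lemma 2 (The two estimators).** *Let $\mathcal A\subseteq\mathcal X$ be finite. Conditionally on the past, each procedure below estimates $\langle X,\Theta^*\rangle$ simultaneously for all $X\in\mathcal A$, to the stated accuracy, with probability at least $2/3$.*

- *For $C_1\sqrt r\,du_0\le\epsilon\le1$, Coarse$(\epsilon)$ has accuracy $\epsilon$. It uses $\widetilde O(1/(\lambda\omega_ru_0))$ exploration pulls and $O(r^2d^2/\epsilon^2)$ active pulls.*
- *For $u\le u_0$, Fine$(u)$ has accuracy $\epsilon(u)$. It uses $\widetilde O(1/(\lambda\omega_ru))$ exploration pulls and $O(d/u^2)$ active pulls.*

Near $\Theta^*$, a rank-$r$ matrix is almost a quadratic function of $p=r(d-r)$ coordinates. Exploration pulls provide noisy copies of these coordinates. After rescaling, Fine therefore faces the following problem.

**Definition 1 (Quadratic model).** Let $\mathcal A$ be a finite subset of the unit ball of a Euclidean space $H$, and let $1\le h\le p$. A known map $\phi:\mathbb R^p\to H$ is the sum of a linear map and $\frac12Q(x,x)$, with $Q$ symmetric and bilinear. Write
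$$f_X(x)=\langle X,\phi(x)\rangle,\qquad b_X(x)=\nabla f_X(x),\qquad N_X=\nabla^2f_X.$$
We assume $|Q(x,y)|\le|x||y|$, which gives $\|N_X\|_{\rm op}\le1$, and we assume $\|N_X\|_F^2\le h$. An unknown point $w$ lies in a known ball. Two kinds of queries are allowed.

- A *sample* returns $w+g$, with $g$ independent of the past.
- A *measurement* takes a distribution $q$ on $\mathcal A$ and a subspace $\Psi\subseteq L^2(q)$ of dimension at most $4p$. It returns $\hat f\in\Psi$ with $\mathbb E[\|\hat f-\Pi_\Psi f_\cdot(w)\|_{L^2(q)}^2\mid\text{past}]\le h$, where $\Pi_\Psi$ projects onto $\Psi$.

In this model we use the quantities
$$\gamma=(hp)^{1/4},\qquad\tau=(h/p)^{1/8}\le1,\qquad a=\tau p=\frac{\gamma\sqrt p}{\tau}=p^{7/8}h^{1/8},\qquad\ell=\log(ep).$$

**Proposition 3 (Estimating all quadratics).** *With eight samples and three measurements, one can estimate $f_X(w)$ for all $X\in\mathcal A$ with error at most $C\ell a$, with probability at least $3/4$.*

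### 4.2 Exploring with a Calibrated Denoiser

Two independent samples give an unbiased estimate of every quadratic. Its uniform error can be large, because the maximum over arms can fit the noise. We measure this effect by the *width*
$$\mathsf w(A,B)=\Big(\mathbb E_{g,g'}\max_{X\in\mathcal A}\langle N_XAg,Bg'\rangle^2\Big)^{1/2}.$$
We will find subspaces on which the width is small and outside which $w$ is accurately known. This needs two ingredients.

**Lemma 4 (Spanner).** *Let $\mathcal T\subseteq H$ be a subspace of dimension at most $p$. There are $X_1,\ldots,X_{4p}\in\mathcal A$, possibly repeated, such that each $X\in\mathcal A$ can be written as*
$$X=\sum_ic_iX_i+e,\qquad|c|\le1,\quad e\perp\mathcal T,\quad|e|\le2.$$

For $x\in\mathbb R^p$, let $(X_i(x))_{i\le4p}$ be the first such tuple, in a fixed ordering, when $\mathcal T$ is the range of the derivative $D\phi(x)$. This choice is Borel in $x$. Since $e\perp\mathcal T$,
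$$b_X(x)=\sum_ic_i\,b_{X_i(x)}(x),\qquad|c|\le1.\tag{1}$$

**Lemma 5 (Calibrated denoiser).** *Let $\mathcal K$ be a nonempty compact convex subset of a Euclidean space of dimension at most $p$. Let $M$ be a Borel map from $\mathcal K$ to positive semidefinite matrices of Frobenius norm at most one. There is a random pair $(m,s)$, taking finitely many values, with the following properties.*

*The number $s$ lies in $[1,\sqrt2]$. The map $m$ is smooth, takes values in $\mathcal K$, and has a bounded, symmetric, positive semidefinite Jacobian $Dm$. For every $v\in\mathcal K$, putting $y=v+g+sg'$ and $e=v-m(y)$, we have*
$$\mathbb E\,e^\top M(m(y))\,e\le9\sqrt p,\qquad\mathbb E\,e^\top(Dm(y)+\tau I)^{-1}e\le9p.\tag{2}$$

The first inequality shows that arms selected at the denoised point have nearly the same gradients at the truth. The second shows that the denoiser is accurate in directions where it barely responds to its input.

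> **Algorithm 2: Split**
>
> **Input:** a projection $V$ on $\mathbb R^p$ and a point $x_0$.
>
> 1. For $v\in\operatorname{range}V$, put $x(v)=v+(I-V)x_0$. Draw $(m,s)$ from Lemma 5 for a known ball in $\operatorname{range}V$ that contains $Vw$, with
> $$M(v)=\frac1{4p\sqrt h}\sum_iVN_{X_i(x(v))}^2V.$$
> 2. Take a sample $z$. For $g'\in\mathbb R^p$, write $y_{g'}=V(z+sg')$ and $x_{g'}=x(m(y_{g'}))$. Put $\bar m=\mathbb E_{g'}m(y_{g'})$ and $J=\mathbb E_{g'}Dm(y_{g'})$. Let $q$ be the law of $X_i(x_{g'})$, with $g'$ Gaussian and $i$ uniform.
> 3. Take a second sample $\hat w$. Obtain a measurement $\hat f$ for $q$ and $\Psi=\{X\mapsto\langle b_X(\hat w),v\rangle:v\in\mathbb R^p\}$. Choose $x'$ satisfying
> $$\langle b_\cdot(\hat w),x'-\hat w\rangle=\hat f-\Pi_\Psi\big(f_\cdot(\hat w)+\tfrac12\operatorname{tr}N_\cdot\big).$$
> 4. Let $P\preceq V$ project onto the eigenspaces of $J$ with eigenvalue at least $\tau$. Let $V'$ project onto the eigenspaces of $G=\mathbb E_{X\sim q}\,b_X(\hat w)b_X(\hat w)^\top$ with eigenvalue at most $\gamma^2/p$.
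>
> **Output:** $(P,V',\bar m,x')$.

The averaging over $g'$ in step 2 is the key step. It costs no data, and it makes a single design cover the gradients at a whole family of denoised points.

**Lemma 6 (Guarantee for Split).** *The output of Algorithm 2 satisfies*
$$\mathbb E|(V-P)(w-\bar m)|^2\le Ca,\qquad\mathbb E|(I-V')(w-x')|^2\le C\gamma^2,$$
$$\mathbb E\,\mathsf w(P,V')^2\le C\ell^2p\,\tau^{-2}\big(\gamma^2+|(I-V)(w-x_0)|^2\big).$$

To prove Proposition 3, we run Split twice and divide the quadratic term into two parts. One has small width and is estimated from fresh samples. The other has small norm and is discarded.

## 5 Low-rank Generalized Linear Bandit

For a nonlinear link, we linearize each reward around the current estimate of that arm's score $\langle X,\Theta^*\rangle$. After an initial period of polynomial length, the resulting bias is within the tolerance of Fine.

**Theorem 7 (Regret with a link function).** *Under Assumptions 1 and 2, a modification of LowESC satisfies, with probability at least $1-\delta$,*
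$$R_T=\widetilde O\big(L_\mu(1+R/\kappa_\mu)\sqrt{\mathcal CT}+K\big).$$
*Here $K$ is independent of $T$ and polynomial in $d,\lambda^{-1},\omega_r^{-1},\kappa_\mu^{-1},L_\mu,M_\mu$ and $R$.*

## 6 Conclusion & Future Work

We showed that the exponent $3/2$ is not optimal for low-rank bandits with well-conditioned arm sets and singular values bounded below. Three questions remain. We have no matching lower bound for $23/16$. We do not know whether an efficient algorithm can achieve a similar gain. Finally, it is open whether $3/2$ can be lowered with no dependence on $\lambda$ and $\omega_r$.

## A Proof for Theorem 1

### A.1 Useful Lemmas

**Lemma 8 (Gaussian simulation).** *Let $0<\sigma\le1$ and let $k\ge C$ be an integer. From $O(k^4/\sigma^2)$ pulls of an arm with mean $\theta$, one can produce a number whose law, given the past, is within total variation $Ce^{-k/4}$ of $N(\theta,\sigma^2)$.*

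*Proof.* A *batch* is an average of $\lceil Ck^2/\sigma^2\rceil$ fresh rewards. Take one batch $\theta_0$, and put $\alpha=(\theta-\theta_0)/\sigma$ and $b=1/(8\sqrt k)$. For large $C$, we have $|\alpha|\le b/2$ except with probability $e^{-k}$. Condition on such a value.

A *trial* takes $k$ further batches, subtracts $\theta_0$, divides by $\sigma$, and clips to $[-b,b]$. Call the results $t_1,\ldots,t_k$. By the sub-Gaussian tail bound, each has conditional mean within $be^{-k}$ of $\alpha$. Induction gives $|\mathbb E[t_1\cdots t_j]-\alpha^j|\le jb^je^{-k}$.

The trial then draws $Z\sim N(0,1)$ and rejects if $|Z|>\sqrt k$. Otherwise it accepts with probability $\Gamma/2$, where
$$\Gamma=\sum_{j=0}^k\frac{\mathrm{He}_j(Z)}{j!}\,t_1\cdots t_j.$$
The Hermite polynomials satisfy $\mathrm{He}_j(x)=\mathbb E(x+\mathrm iZ')^j$ for $Z'\sim N(0,1)$, so $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. The $j$-th summand is thus at most $4^{-j}/j!$ in absolute value, and $\Gamma\in[1/2,3/2]$.

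The series $\sum_j\mathrm{He}_j(Z)\alpha^j/j!$ equals $e^{\alpha Z-\alpha^2/2}$. Its terms with $j>k$ are at most $8^{-j}$ in absolute value, because $j!\ge j^{j/2}$. Hence
$$\big|\mathbb E[\Gamma\mid Z]-e^{\alpha Z-\alpha^2/2}\big|\le2e^{-k}\qquad(|Z|\le\sqrt k).$$
The subprobability density of an accepted $Z$ is therefore within $L^1$ distance $Ce^{-k/4}$ of half the $N(\alpha,1)$ density. Run at most $k$ trials and output $\theta_0+\sigma Z$ at the first acceptance, or $\theta_0$ if there is none. All trials reject with probability at most $(2/3)^k$. ∎

**Lemma 9 (Noisy copies).** *For $0<\sigma\le1$, using $\widetilde O(1/(\lambda\sigma^2))$ exploration pulls, one can produce a matrix whose law, given the past, is within total variation $10^{-3}$ of that of $\Theta^*+\sigma Z$. Here $Z$ has independent standard Gaussian entries.*

*Proof.* Draw $n_0=\lceil8\lambda^{-1}\log(2d_1d_2)\rceil$ arms from the distribution in Assumption 1. By the matrix Chernoff bound (Tropp, 2012), their Gram matrix has an eigenvalue below $n_0\lambda/2$ with probability at most $d_1d_2e^{-n_0\lambda/8}\le1/2$. So we can fix $n_0$ arms whose Gram matrix is at least $I$.

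Apply Lemma 8 to each of them with $k=L$. If the outputs were exactly Gaussian, least squares would give a Gaussian matrix with mean $\Theta^*$ and known covariance at most $\sigma^2I$. Add independent Gaussian noise to make the covariance $\sigma^2I$. The total variation error is at most $Cn_0e^{-L/4}\le10^{-3}$. ∎

### A.2 Proof for Lemma 2

Put $\sigma^2=u\omega_r/2\le\sigma_0^2$, taking $u=u_0$ for Coarse. Each estimator uses at most ten copies from Lemma 9. By successive coupling, we may treat them as exact at a cost of $0.01$ in probability.

**Coordinates.** Take two copies $Y=\Theta^*+\sigma Z$ and $Y'$. Rotate both sides so that the top $r$ singular vectors of $Y$ are the first coordinate vectors. Denote the resulting blocks of $\Theta^*$ by $\Theta_{ij}$, and put $S=Y'_{11}$. With probability at least $0.95$,
$$\|Z\|_{\rm op}\le C\sqrt d,\qquad\|S-\Theta_{11}\|_{\rm op}\le C\sigma\sqrt r.$$
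We work on this event. If a step below is undefined outside it, the estimator returns zero.

The rank-$r$ truncation of $Y$ is supported on the $(1,1)$ block and is within $2\sigma\|Z\|_{\rm op}$ of $\Theta^*$ in operator norm. Thus $\Theta_{12}$ and $\Theta_{21}$ have operator norm at most $C\sigma\sqrt d$. For large $C_0$, Weyl's inequality shows that $\Theta_{11}^{-1}$ and $S^{-1}$ exist and have operator norm at most $2/\omega_r$. Since $\Theta^*$ has rank $r$, we have $\Theta_{22}=\Theta_{21}\Theta_{11}^{-1}\Theta_{12}$. With $h=2r$, it follows that
$$\|\Theta_{22}\|_F\le C\sqrt r\,du,\qquad\|\Theta_{22}-\Theta_{21}S^{-1}\Theta_{12}\|_F\le\frac{Crd\sigma^3}{\omega_r^2}\le\frac{\sqrt h\,u}4.\tag{3}$$
Here we used that both matrices have rank at most $r$, and that $\sigma\le\sigma_0$.

**Coarse.** Apply Lemma 4 to the space $\mathcal T$ of matrices with zero $(2,2)$ block, which has dimension $p=r(d-r)$. Pull each $X_i$ exactly $\lceil Cp/\epsilon^2\rceil$ times, obtaining averages $\bar y_i$, and estimate the reward of $X$ by $\sum_ic_i\bar y_i$. By Markov's inequality, the vector of noise averages has norm at most $\epsilon/2$ with probability at least $3/4$. The error is then at most $\epsilon/2+2\|\Theta_{22}\|_F\le\epsilon$ for every arm.

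**Fine.** Identify $\mathbb R^p$ with triples of blocks $x=(x_{11},x_{12},x_{21})$. Put
$$w=\frac{(\Theta_{11},\Theta_{12},\Theta_{21})}\sigma,\qquad\phi(x)=\frac1u\begin{pmatrix}\sigma x_{11}&\sigma x_{12}\\\sigma x_{21}&\sigma^2x_{21}S^{-1}x_{12}\end{pmatrix}.$$
Then $|w|\le1/\sigma$. Let $S'=\frac{\omega_r}2S^{-1}$, so that $\|S'\|_{\rm op}\le1$. The only nonzero block of $Q(x,y)$ is $x_{21}S'y_{12}+y_{21}S'x_{12}$. Consequently,
$$\|Q(x,y)\|_F\le|x||y|,\qquad\|N_X\|_F^2=2\|X_{22}\|_F^2\|S'\|_F^2\le h\le p.$$
Each further copy from Lemma 9 gives a sample of $w$.

To implement a measurement, take an orthonormal basis $(\psi_k)$ of $\Psi$. Pull $n=\lceil32p/(hu^2)\rceil=O(d/u^2)$ arms drawn independently from $q$, and return
$$\hat f=\sum_k\psi_k\cdot\frac1{nu}\sum_{t=1}^n\psi_k(X_t)y_t.$$
Each reward has conditional second moment at most $2$, and martingale differences are orthogonal. The sampling error therefore has mean square at most $8p/(nu^2)\le h/4$. By (3), $\langle X,\Theta^*\rangle/u$ differs from $f_X(w)$ by at most $\sqrt h/4$. The total root mean square error is at most $\frac34\sqrt h$, so Definition 1 applies.

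Run Proposition 3 and multiply its estimates by $u$. The error is at most $u(C\ell a+\sqrt h)\le\epsilon(u)$, since $a\le2rd^{7/8}$.

Both estimators succeed with probability at least $0.75-0.05-0.01>2/3$. ∎

### A.3 Proof for the Theorem

Passing to the net adds at most one to the regret. By Lemma 2 and Azuma's inequality, more than half of the runs in a phase succeed, except with probability $e^{-L/18}$. There are $O(\log(dT/\omega_r))$ phases. So with probability at least $1-\delta$, all medians have their stated accuracy. On this event the best arm of the net always survives, and after a phase of accuracy $\epsilon$ every active arm has gap at most $4\epsilon$.

An exploration pull costs at most $2$, so those in step 2 cost $\widetilde O(1/(\lambda\omega_ru_0))$. In a coarse phase, the active gaps are at most $8\epsilon$ and the active pulls cost $\widetilde O(r^2d^2/\epsilon)$. These costs sum to $\widetilde O(r^{3/2}d/u_0)$.

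After step 2 the gaps are $O(\sqrt r\,du_0)$. The first fine phase therefore costs $\widetilde O(1/(\lambda\omega_ru_0)+\sqrt r\,d^2/u_0)$. Since $1/u_0=O(rd^2/\omega_r)$ and $\sqrt r\le1/\omega_r$, the total so far is
$$\widetilde O\big(rd^2(\lambda^{-1}+d^2)/\omega_r^2\big).$$

In each later fine phase, the gaps are at most $8\epsilon(u)$. Such a phase costs
$$\widetilde O\Big(\frac1{\lambda\omega_ru}+\frac{d\,\epsilon(u)}{u^2}\Big)=\widetilde O\Big(\frac{\mathcal C}{\epsilon(u)}\Big).$$
These phases have $\epsilon(u)\ge\frac12\sqrt{\mathcal C/T}$, so their costs sum to $\widetilde O(\sqrt{\mathcal CT})$. Step 4 costs at most $4\sqrt{\mathcal CT}$. ∎

## B Proof for Proposition 3

### B.1 Useful Lemmas

We use three known facts.

**(F1) Covariance decay** (Eldan, 2020; El Alaoui and Montanari, 2022). Let $v$ be a bounded random vector, $y=v+g/\sqrt t$, and $C_t=\operatorname{Cov}(v\mid y)$. The posterior mean is smooth in $y$, with Jacobian $tC_t$. Moreover, $\frac{d}{dt}\mathbb E\operatorname{tr}C_t=-\mathbb E\|C_t\|_F^2$.

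**(F2) $K$-convexity** (Pisier, 1989, Chapter 2). If $F$ takes values in an $n$-dimensional normed space, then
$$\Big(\mathbb E\Big\|\sum_ig_i\,\mathbb E[g_i'F(g')]\Big\|^2\Big)^{1/2}\le C\log(n+1)\,\big(\mathbb E\|F(g)\|^2\big)^{1/2}.$$
By taking a quotient, the same holds for seminorms.

**(F3) Gaussian comparison.** If $AA^\top\preceq BB^\top$, then $\mathbb E\varphi(Ag)\le\mathbb E\varphi(Bg)$ for every convex $\varphi$. This follows by adding independent Gaussian noise and applying Jensen's inequality.

*Proof of Lemma 4.* We use a regularized form of the determinant argument of Madan et al. (2019) and Bhaskara et al. (2023). Let $\Pi$ project onto $\mathcal T^\perp$. Work in $H'=\operatorname{span}((I-\Pi)\mathcal A)\oplus\mathcal T^\perp$, which contains $\mathcal A$. Choose $X_1,\ldots,X_{4p}$ to maximize the determinant of $A=4\Pi+\sum_iX_iX_i^\top$. The maximum is positive.

Fix $X_0=X\in\mathcal A$. Put $\Sigma=\sum_{i=0}^{4p}X_iX_i^\top$, $A'=4\Pi+\Sigma$ and $l_i=X_i^\top A'^{-1}X_i$. Removing $X_i$ multiplies $\det A'$ by $1-l_i$, so maximality gives $l_0\le l_i$ for all $i$.

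For a unit vector $v\in\mathcal T^\perp$,
$$4v^\top A'^{-1}v\ge\frac4{4+v^\top\Sigma v}\ge1-\frac{v^\top\Sigma v}4.$$
Summing over an orthonormal basis of $\mathcal T^\perp$ gives
$$\sum_il_i=\dim H'-4\operatorname{tr}(\Pi A'^{-1})\le p+\frac{4p+1}4.$$
Thus $l_0\le1/2$, and $X^\top A^{-1}X=l_0/(1-l_0)\le1$. Take $c_i=X_i^\top A^{-1}X$ and $e=4\Pi A^{-1}X$. Then $X=\sum_ic_iX_i+e$, and $|c|^2+|e|^2/4=X^\top A^{-1}X\le1$. ∎

*Proof of Lemma 5.* For a deterministic pair $(m,s)$ with the stated regularity, define
$$\mathcal L_{m,s}(v)=p^{-1/2}\,\mathbb E\,e^\top M(m(y))e+p^{-1}\,\mathbb E\,e^\top(Dm(y)+\tau I)^{-1}e.$$
This function is continuous on $\mathcal K$, because both matrices are bounded and $y$ has a Gaussian density.

Fix a prior $\pi$ on $\mathcal K$. Comparing the posterior mean with the estimator $y$ gives $\mathbb E\operatorname{tr}C_{1/3}\le3p$. By (F1), some $t\in[1/3,1/2]$ has $\mathbb E\|C_t\|_F^2\le18p$. Choose $s$ with $1+s^2=1/t$, and let $m$ be the posterior mean. Conditioning on $y$ gives
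$$\int\mathcal L_{m,s}\,d\pi\le p^{-1/2}\,\mathbb E\|C_t\|_F+p^{-1}\,\mathbb E\operatorname{tr}\big(C_t(tC_t+\tau I)^{-1}\big)\le\sqrt{18}+3<9.$$

Suppose no finite convex combination of the functions $\mathcal L_{m,s}$ were everywhere below $9$. The Hahn–Banach and Riesz theorems would then give a prior $\pi$ with $\int\mathcal L_{m,s}\,d\pi\ge9$ for every pair, a contradiction. So such a combination exists, and its weights define the random pair. Both terms of $\mathcal L_{m,s}$ are nonnegative, which proves (2). ∎

### B.2 Proof for Lemma 6

**First bound.** The function $(e,A)\mapsto e^\top A^{-1}e$ is jointly convex for positive definite $A$. Averaging over $g'$ in the second inequality of (2) therefore gives
$$\mathbb E\,(Vw-\bar m)^\top(J+\tau I)^{-1}(Vw-\bar m)\le9p.$$
On the range of $V$ we have $V-P\preceq2\tau(J+\tau I)^{-1}$. Hence $\mathbb E|(V-P)(w-\bar m)|^2\le18\tau p=18a$.

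**Second bound.** Write $\hat w=w+g''$. Taylor's formula is exact here:
$$f_X(w)-f_X(\hat w)-\tfrac12\operatorname{tr}N_X=\langle b_X(\hat w),w-\hat w\rangle+\xi_X,\qquad\xi_X=\tfrac12\big(g''^\top N_Xg''-\operatorname{tr}N_X\big).$$
The design $q$ is independent of $g''$, so $\mathbb E\|\xi\|_{L^2(q)}^2\le h/2$. By the definition of $x'$,
$$\langle b_\cdot(\hat w),x'-w\rangle=\big(\hat f-\Pi_\Psi f_\cdot(w)\big)+\Pi_\Psi\xi.$$
Thus $\mathbb E\,(x'-w)^\top G(x'-w)\le3h$. Since $I-V'\preceq(p/\gamma^2)G$, we get $\mathbb E|(I-V')(w-x')|^2\le3hp/\gamma^2=3\gamma^2$.

**Third bound.** Condition on $(m,s,z,\hat w)$, which fixes $J$, $P$ and $V'$. For maps $\beta:\mathcal A\to\mathbb R^p$, define a seminorm by
$$\|\beta\|^2=\mathbb E_\zeta\max_X\langle\beta(X),V'\zeta\rangle^2,\qquad\zeta\sim N(0,I).$$
Let $F(g')$ be the map $X\mapsto b_X(x_{g'})=b_X(0)+N_Xx_{g'}$. It takes values in a space of dimension at most $p+1$. By Gaussian integration by parts, its linear part in (F2) is $X\mapsto sN_XJg$, where $J$ is extended by zero outside the range of $V$. Since $s\ge1$ and $\tau^2P\preceq J^2$, facts (F2) and (F3) give
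$$\tau^2\,\mathsf w(P,V')^2\le C\ell^2\,\mathbb E_{g'}\|F(g')\|^2.\tag{4}$$

Write $X_i=X_i(x_{g'})$. By (1) and the Cauchy–Schwarz inequality,
$$\|F(g')\|^2\le\sum_i|V'b_{X_i}(x_{g'})|^2\le2\sum_i|V'b_{X_i}(\hat w)|^2+2\sum_i|N_{X_i}(\hat w-x_{g'})|^2.$$
By the definition of $q$, the first sum on the right has mean $4p\operatorname{tr}(V'G)\le4p\gamma^2$ over $g'$.

For the second sum, remove the conditioning and write
$$\hat w-x_{g'}=g''+\big(Vw-m(y_{g'})\big)+(I-V)(w-x_0).$$
The arms $X_i$ are independent of $g''$, so the first term contributes at most $4ph\le4p\gamma^2$. By (2) and the choice of $M$, the second contributes at most $36p\sqrt{hp}=36p\gamma^2$. The third contributes at most $4p|(I-V)(w-x_0)|^2$. Therefore
$$\mathbb E\|F(g')\|^2\le Cp\big(\gamma^2+|(I-V)(w-x_0)|^2\big).$$
Substituting into (4) completes the proof. ∎

### B.3 Proof for the Proposition

**Step 1: two calls to Split.** Put $V_0=I$ and $x_0=0$. For $j=1,2$, let $(P_j,V_j,\bar m_j,x_j)$ be the output of Split on input $(V_{j-1},x_{j-1})$. Let $F_j=V_{j-1}-P_j$, which is a projection. Apply Lemma 6 to both calls, using the second bound from the first call in the third bound for the second call. For $j=1,2$, this gives
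$$\mathbb E|F_j(w-\bar m_j)|^2\le Ca,\qquad\mathbb E|(I-V_j)(w-x_j)|^2\le C\gamma^2,\qquad\mathbb E\,\mathsf w(P_j,V_j)\le C\ell a.\tag{5}$$

Define
$$B(x,y)=Q(P_2x,V_2y)+Q(P_1x,F_2y),$$
and let $B_X$ be the matrix with $x^\top B_Xy=\langle X,B(x,y)\rangle$. Then $\|B_X\|_{\rm op}\le2$ and $\|B_X\|_F\le2\sqrt h$. Put $W=\mathbb E_{g,g'}\max_X|g^\top B_Xg'|$. Since $F_2\preceq V_1$, fact (F3) gives $W\le\mathsf w(P_2,V_2)+\mathsf w(P_1,V_1)$. Thus $\mathbb EW\le C\ell a$.

We have $I=P_2+F_2+(I-V_1)=P_1+F_1$, and $Q$ is symmetric. So for every $\Delta$,
$$Q(\Delta,\Delta)-B(\Delta,\Delta)=Q(P_2\Delta,(I-V_2)\Delta)+Q(F_1\Delta,F_2\Delta)+Q((I-V_1)\Delta,\Delta).\tag{6}$$

**Step 2: a center.** Define the seminorm
$$\|x\|_B=\mathbb E_g\max_X|x^\top B_Xg|+\mathbb E_g\max_X|g^\top B_Xx|.$$
Take a sample $z_0$, and define the convex function
$$\Lambda(x)=\frac{|x-z_0|}{\sqrt p}+\frac{\|x-z_0\|_B}{\ell a}+\sum_{j=1}^2\Big(\frac{|F_j(x-\bar m_j)|}{\sqrt a}+\frac{|(I-V_j)(x-x_j)|}\gamma\Big).$$
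By (5) and $\mathbb E_g\|g\|_B=2W$, we have $\mathbb E\Lambda(w)\le C$. By Markov's inequality, there is an absolute constant $C_2$ such that $\Lambda(w)\le C_2$ and $W\le C_2\ell a$ with probability at least $7/8$. Condition on a history in this event.

The set $\mathcal K=\{\Lambda\le C_2\}$ is known, compact and convex, and it contains $w$. Apply Lemma 5 to $\mathcal K$ with
$$M(x)=\frac1{32p\sqrt h}\sum_i\big(B_{X_i(x)}B_{X_i(x)}^\top+B_{X_i(x)}^\top B_{X_i(x)}\big).$$
Take a fresh sample, add $sg'$ to it, and apply $m$. Call the result $\nu$, and put $\Delta=w-\nu$ and $X_i=X_i(\nu)$.

Both $w$ and $\nu$ lie in $\mathcal K$, so
$$|\Delta|\le C\sqrt p,\qquad\|\Delta\|_B\le C\ell a,\qquad|F_j\Delta|\le C\sqrt a,\qquad|(I-V_j)\Delta|\le C\gamma.$$
By (6), the discarded part $\rho=Q(\Delta,\Delta)-B(\Delta,\Delta)$ satisfies
$$|\rho|\le C(\gamma\sqrt p+a)\le Ca.\tag{7}$$
The first inequality of (2) also gives
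$$\mathbb E\sum_i\big(|B_{X_i}^\top\Delta|^2+|B_{X_i}\Delta|^2\big)\le Cp\gamma^2.\tag{8}$$

**Step 3: the second-order correction.** Take two more samples $z_1=w+g_1$ and $z_2=w+g_2$. Put
$$\hat\theta=\phi(\nu)+\tfrac12B(z_1-\nu,z_2-\nu),\qquad Y=B(\Delta,g_2)+B(g_1,\Delta)+B(g_1,g_2).$$
Then
$$\phi(w)-\hat\theta=D\phi(\nu)\Delta+\tfrac12(\rho-Y).\tag{9}$$
The vectors $g_1,g_2$ are independent of $\nu$. Using (8), we obtain
$$\mathbb E\max_X|\langle X,Y\rangle|\le\mathbb E\|\Delta\|_B+W\le C\ell a,\qquad\mathbb E\sum_i\langle X_i,Y\rangle^2\le Cp\gamma^2+16ph\le Ca^2.\tag{10}$$

**Step 4: the linear term.** Make a measurement with $q$ uniform on the tuple $(X_i)$ and $\Psi=L^2(q)$. Its errors $\varepsilon_i=\hat f(X_i)-f_{X_i}(w)$ satisfy $\mathbb E|\varepsilon|^2\le4ph\le4a^2$.

Write each arm as $X=\sum_ic_iX_i+e$, as in Lemma 4, and estimate $f_X(w)$ by
$$\sum_ic_i\hat f(X_i)+\langle e,\hat\theta\rangle.$$
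The vector $e$ is orthogonal to the range of $D\phi(\nu)$. By (9), the error equals $\langle c,\varepsilon\rangle-\frac12\langle e,\rho-Y\rangle$. Since $|c|\le1$, $|e|\le2$ and $e=X-\sum_ic_iX_i$, its absolute value is at most
$$|\varepsilon|+|\rho|+\tfrac12\max_{X'}|\langle X',Y\rangle|+\tfrac12\Big(\sum_i\langle X_i,Y\rangle^2\Big)^{1/2}.$$

This bound does not depend on $X$. By (7) and (10), its conditional expectation is at most $C\ell a$. By Markov's inequality, it is at most $8C\ell a$ with conditional probability at least $7/8$. The overall success probability is therefore at least $3/4$, and the procedure has used eight samples and three measurements. ∎

## C Proof for Theorem 7

Write $z_X=\langle X,\Theta^*\rangle$ and $\beta=1+R/\kappa_\mu$. Since $\mu$ is increasing, we can eliminate arms by their scores $z_X$. A reward gap is at most $L_\mu$ times the score gap.

A single score can be estimated to accuracy $\alpha\le1$, with failure probability $e^{-L}$, from $O(\beta^2L/\alpha^2)$ pulls. To do so, clip the average reward to the range of $\mu$ and apply $\mu^{-1}$.

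Given an estimate $\bar z\in[-1,1]$ of $z_X$, replace each later reward $y$ of that arm by
$$y^\circ=\bar z+\frac{y-\mu(\bar z)}{\mu'(\bar z)}.$$
Its noise is conditionally $\beta$-sub-Gaussian. Its conditional mean is the same on each pull and differs from $z_X$ by at most $M_\mu(z_X-\bar z)^2/(2\kappa_\mu)$.

Decrease $\sigma_0$, and with it $u_0$, until
$$\frac{n_0M_\mu\sigma_0}{\kappa_\mu}\le10^{-4},\qquad\frac{2M_\mu\,\epsilon(u)^2}{\kappa_\mu}\le\frac u4\quad\text{for all }u\le u_0.$$
An inverse-polynomial value suffices, because $\epsilon(u)$ is proportional to $u$.

Replace step 2 of Algorithm 1 as follows. Estimate the scores of the $n_0$ arms from Lemma 9 to accuracy $\min\{1,\epsilon(u_0)/\sqrt{n_0}\}$. Least squares then estimates every score to accuracy $\epsilon(u_0)$.

In Fine$(u)$, use transformed rewards and multiply all sample sizes by $C\beta^2$. We check the two kinds of queries.

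- **Samples.** First estimate each exploration arm's score to accuracy $\sigma$, and use that estimate as $\bar z$. The bias is at most $M_\mu\sigma^2/(2\kappa_\mu)$. Including failures of these estimates, the total variation error of each copy increases by at most $n_0(M_\mu\sigma/\kappa_\mu+e^{-L})\le10^{-3}$.
- **Measurements.** Use the previous phase's estimate, or the initial estimate in the first phase, clipped to $[-1,1]$. It has error at most $2\epsilon(u)$, so the bias is at most $u/4$. The transformed rewards have conditional second moment at most $C\beta^2$. The root mean square error of a measurement is therefore at most $\frac34\sqrt h+\frac14\le\sqrt h$.

Thus Fine still succeeds with conditional probability at least $2/3$, provided the earlier phases were accurate. Stop after the first phase with $\epsilon(u)\le\beta\sqrt{\mathcal C/T}$.

The initialization and the first fine phase cost $\widetilde O(K)$. As in Section A.3, each later phase costs $\widetilde O(L_\mu\beta^2\mathcal C/\epsilon(u))$, and the remaining rounds cost at most $4L_\mu\beta\sqrt{\mathcal CT}$. Summing these costs proves the theorem. ∎
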